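# ON THE CONVERGENCE WITH PROBABILITY ONE OF THE TRIAL POINTS IN GLOBAL SEARCH

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** A function $Q$ from a known class is to be minimized from noisy measurements. It is asked when the values at *all* trial points can converge to the minimum with probability one (WP1). For Gaussian noise and a class that is σ-compact in the uniform norm, this is possible if and only if the class contains no *decoy*. A decoy is a function that coincides, wherever it is within some $\varepsilon$ of its minimum, with another member having a lower minimum. The same condition settles the question for every prior on the continuous functions on a compact metric space. On a cube, one procedure makes the trial points converge WP1 to a global minimizer of every real analytic function, whereas no procedure does so for all $C^\infty$ functions. Among monotone rates $\rho_j\ge j^{-a}$ with $a<1/5$, the attainable ones are determined exactly. The condition is $\sum\rho_j^{2D}=\infty$ for polynomials of degree at most $D$, and the same condition for every $D$ for analytic functions. All positive results hold for any noise with conditional mean zero and bounded conditional variance.

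**INTRODUCTION:** Devroye [1] proved that random search can drive both the value at the basepoint and the average measured performance to the minimum WP1. In his Remark 3 he observed that the values $Q(w_j^*)$ at the trial points converge only in probability, because his condition of convergence produces infinitely many blind trials. The distinction matters when each trial is an operating point of a real system, which then never stops making bad excursions. The question treated here is whether these excursions belong to the method or to the problem. It is treated for noisy measurements, the case that [1] leaves for further research.

Earlier results lie at two extremes. For unimodal functions, stochastic approximation has trial points that converge WP1 [2]. For multimodal functions, annealing converges in probability [3], and noisy random search converges WP1 only in its estimate of the minimum [4,5]. If the class allows arbitrary local modifications, global convergence is known to require a dense sequence of trials [6,7].

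The closest work concerns finitely many actions. There the logarithmic growth of the loss is caused by "bad" parameters, which cannot be detected by using the best action [8,9], and sufficient conditions for a bounded loss are given in [10,11]. The notion of a decoy is adapted from those bad parameters. On a continuum, however, measurements that approach the minimizers can reveal much more than measurements at the minimizers. For analytic payoffs and exact measurements this was exploited in [12]. To our knowledge, neither a necessary and sufficient condition for general domains nor the attainable rates have been given before.

Theorem 1 gives the condition, and Theorem 2 shows that its compactness hypothesis cannot be dropped. Theorem 3 treats priors and Theorem 4 treats rates. The algorithms use three known devices: elimination of hypotheses [13], exhaustion of a class by closed sets [14], and medians of averages [15].

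**STATEMENT OF THE PROBLEM:** Let $W$ be a measurable space and $\mathcal F$ a nonempty class of bounded measurable functions on $W$. The uniform norm is denoted by $\|\cdot\|$. Put

$$(1)\qquad q_{\min}(Q)=\inf_W Q,\qquad L(Q,\varepsilon)=\{w: Q(w)\le q_{\min}(Q)+\varepsilon\}.$$

For continuous $Q$ and a basic search distribution of full support, $q_{\min}$ is the minimum defined in [1].

A *procedure* generates $w_j^*$ from the past trials and measurements, possibly at random, and observes $y_j=Q(w_j^*)+\xi_j$. It may depend on $\mathcal F$ but not on $Q$. The noise is *admissible* if, given the past and $w_j^*$, $\xi_j$ has mean zero and variance at most some constant $\sigma^2<\infty$. It is *Gaussian* if this conditional distribution is $N(0,\sigma^2)$ with $\sigma>0$.

Throughout, a procedure that is constructed works for all admissible noise without knowing $\sigma$. Impossibility is always proved for Gaussian noise with known $\sigma$. The property of interest is

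$$(2)\qquad Q(w_j^*)\to q_{\min}(Q)\quad\text{WP1 as } j\to\infty.$$

An *$(r,b)$-estimate* of $Q(w)$ is the median of $r$ averages, each of $b$ consecutive measurements at $w$. If $b\delta^2\ge64\sigma^2$, each average errs by more than $\delta$ with conditional probability at most $1/64$. The median errs by more than $\delta$ only if at least $r/2$ averages do. Hence

$$(3)\qquad \text{Prob}\{\text{error}>\delta\mid\text{past}\}\le 2^r\,64^{-r/2}=4^{-r}.$$

Let $P_Q$ be the distribution of the sequence $(w_j^*,y_j)$. The following change of measure is standard.

**Lemma 1:** *Let the noise be Gaussian, and let $Q,Q'$ be bounded measurable functions. If $P_Q(E)>0$ and $\sum_j (Q'-Q)^2(w_j^*)<\infty$ on the event $E$, then $P_{Q'}(E)>0$.*

**Proof:** Put $\delta_j=(Q'-Q)(w_j^*)$. The likelihood ratio of the first $n$ iterations is $\exp\{\sigma^{-2}\sum_{j\le n}(\delta_j\xi_j-\delta_j^2/2)\}$. Under $P_Q$ the martingale $\sum\delta_j\xi_j$ converges WP1 on the set where $\sum\delta_j^2<\infty$. So the ratio has a positive limit WP1 on $E$. This limit is the density of the absolutely continuous part of $P_{Q'}$ with respect to $P_Q$ [16, Ch. 4]. ∎

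**DEFINITION OF A DECOY:** The function $Q$ is a *decoy* for $Q'$ if, for some $\varepsilon>0$,

$$(4)\qquad Q'=Q\ \text{ on } L(Q,\varepsilon)\qquad\text{and}\qquad q_{\min}(Q')<q_{\min}(Q).$$

A class is *decoy-free* if no member is a decoy for another. It is *σ-compact* if it is the union of nonempty sets $K_1\subseteq K_2\subseteq\cdots$ that are compact in the uniform norm. The Lipschitz functions on a cube form such a class.

**Lemma 2:** *If $\mathcal F=\bigcup K_l$ is σ-compact and decoy-free, there are numbers $\gamma_l\in(0,1/l]$ such that, for $f,g\in K_l$,*

$$(5)\qquad |f-g|\le\gamma_l\ \text{ on } L(f,1/l)\quad\Longrightarrow\quad q_{\min}(f)\le q_{\min}(g)+1/l.$$

**Proof:** Otherwise there are $f_i,g_i\in K_l$ with $|f_i-g_i|\le1/i$ on $L(f_i,1/l)$ and $q_{\min}(f_i)>q_{\min}(g_i)+1/l$. Along a subsequence, $f_i\to f$ and $g_i\to g$ in $K_l$. Once $\|f_i-f\|\le1/(4l)$, the set $L(f_i,1/l)$ contains $L(f,1/(2l))$. Thus $f=g$ on the latter set, while $q_{\min}(f)\ge q_{\min}(g)+1/l$. So $f$ is a decoy for $g$. ∎

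**DESCRIPTION OF THE ALGORITHM:** Let $\mathcal F$ be as in Lemma 2. Partition $W$ into finitely many cells, say $c_l$, on each of which every $f\in K_l$ varies by at most $\gamma_l/4$. To obtain these cells, take a finite $\gamma_l/16$-net of $K_l$ and cut the range of each of its members into intervals of length $\gamma_l/8$. Let $l(n)$ be nondecreasing and tend to infinity so slowly that, for all large $n$,

$$(6)\qquad c_{l(n)}\le n,\qquad \gamma_{l(n)}\ge n^{-1/4}.$$

The search consists of *runs* $m=1,2,\dots$. Run $m$ has *phases* $n=m,m+1,\dots$ and begins with the set of candidates $C_m=K_{l(m)}$. Phase $n$, with $l=l(n)$, is as follows.

1°) Form $A_n=\bigcup_{f\in C_n}L(f,1/l)$. In each of the $c_l$ cells that meets $A_n$, choose one point of $A_n$.

2°) At each chosen point take an $(n,n)$-estimate and round it to the nearest multiple of $\gamma_l/8$. Call the result $\hat Q$.

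3°) Let $C_{n+1}$ consist of the $f\in C_n$ with $|f-\hat Q|\le\gamma_l/4$ at all chosen points. If $C_{n+1}$ is empty, start run $m+1$. Otherwise pass to phase $n+1$.

Because of the rounding there are only countably many histories. All choices can therefore be fixed in advance, and the procedure is measurable. Within a run, $C_n\subseteq K_{l(n)}$ and $A_{n+1}\subseteq A_n$.

**THE CONDITION OF CONVERGENCE:** The absence of decoys turns out to be all that is needed.

**Theorem 1:** *(a) Let $\mathcal F$ be any class. If, under Gaussian noise, some procedure satisfies (2) for every $Q\in\mathcal F$, then $\mathcal F$ is decoy-free.*

*(b) If $\mathcal F$ is σ-compact and decoy-free, the algorithm above satisfies (2) for every $Q\in\mathcal F$ and all admissible noise. Moreover, for every $\varepsilon>0$,*

$$(7)\qquad \sum_{j=1}^\infty \text{Prob}\{Q(w_j^*)>q_{\min}(Q)+\varepsilon\}<\infty.$$

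**Proof:** (a) Let (4) hold and put $E=\{Q(w_j^*)\to q_{\min}(Q)\}$, so that $P_Q(E)=1$. On $E$, all but finitely many trials lie in $L(Q,\varepsilon)$, where $Q'=Q$. By Lemma 1, $P_{Q'}(E)>0$. But on $E$ we have $Q'(w_j^*)\to q_{\min}(Q)>q_{\min}(Q')$, so (2) fails for $Q'$.

(b) Fix $Q$ and $\varepsilon$, and call a trial *bad* if it lies outside $L(Q,\varepsilon)$. Call phase $n$ *accurate* if $|\hat Q-Q|\le\gamma_{l(n)}/4$ at all chosen points. By (3) with $\delta=\gamma_{l(n)}/8$ and by (6), there is an $n_0$ such that the following hold for $n\ge n_0$:

- $Q\in K_{l(n)}$ and $3/l(n)\le\varepsilon$;
- phase $n$ has at most $n^3$ trials;
- given the past, phase $n$ is inaccurate with probability at most $n4^{-n}\le2^{-n}$.

Suppose that phase $n\ge n_0$ is accurate and that the run continues. Write $l=l(n)$ and take any $f\in C_{n+1}$. At the chosen points $|f-Q|\le\gamma_l/2$, and both functions vary by at most $\gamma_l/4$ on a cell. Hence

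$$(8)\qquad |f-Q|\le\gamma_l\quad\text{on }A_n.$$

Since $A_n\supseteq L(f,1/l)$, Lemma 2 yields $q_{\min}(f)\le q_{\min}(Q)+1/l$.

Every $w\in A_{n+1}$ lies in $A_n$, and it lies in $L(f,1/l)$ for some $f\in C_{n+1}$. Therefore

$$(9)\qquad Q(w)\le f(w)+\gamma_l\le q_{\min}(f)+2/l\le q_{\min}(Q)+3/l.$$

Thus phase $n+1$ contains no bad trial. Notice that this conclusion does not require $Q$ to be among the candidates.

In run $m$, bad trials can consequently occur only in phases $n\le\max(m,n_0)$, or directly after an inaccurate phase $n\ge n_0$. Since $\sum_n2^{-n}(n+1)^3<\infty$, their expected number, given that the run starts, is at most $Bm^3$ for a constant $B$ independent of $m$.

If $m\ge n_0$, then $Q\in C_m$, and $Q$ remains a candidate as long as the phases are accurate. So run $m+1$ starts with probability at most $\sum_{n\ge m}2^{-n}=2^{1-m}$. Summing over the runs gives (7). The Borel-Cantelli lemma then gives (2). ∎

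**Remark 1:** The obstruction (4) is created by the noise. With exact measurements and a compact class, take $K_l=\mathcal F$ and $\gamma_l=1/l$. Then $Q$ is never eliminated, so $A_n\supseteq L(Q,1/l)$. Now (8) gives $q_{\min}(f)\le q_{\min}(Q)+1/l$ directly, and (9) holds whether or not there are decoys.

**RELATED PROPERTIES OF CONVERGENCE:** The hypothesis of σ-compactness cannot be omitted from Theorem 1(b), even for a closed class.

**Theorem 2:** *The class $\mathcal F_0$ of continuous functions on $[0,1]$ with minimum $0$ is decoy-free. Under Gaussian noise, no procedure satisfies (2) for all its members.*

**Proof:** The first statement is clear. Suppose that a procedure satisfies (2) on $\mathcal F_0$. Put $E_N=\{w_j^*\le1/2\text{ for all }j>N\}$ and $p_N(Q)=P_Q(E_N)$.

By Scheffé's lemma, the probability of an event involving finitely many iterations is continuous under pointwise convergence of $Q$. Being a decreasing limit of such probabilities, $p_N$ is upper semicontinuous along pointwise convergent sequences.

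The complete metric space $\mathcal G=\{Q\in\mathcal F_0:Q\ge1\text{ on }[1/2,1]\}$ is covered by the closed sets $\{p_N\ge1/2\}$. By Baire's theorem there are $N$, $Q_0\in\mathcal G$ and $\delta\in(0,1)$ such that $p_N(Q)\ge1/2$ whenever $Q\in\mathcal G$ and $\|Q-Q_0\|\le\delta$.

The function $Q_1=\max(Q_0,\delta)$ equals $\delta$ on an interval. Choose disjoint subintervals $I_1,I_2,\dots$ of it. For each $i$, modify $Q_1$ inside $I_i$ by a continuous notch that reaches down to $0$. The modified functions belong to $\mathcal G$, are within $\delta$ of $Q_0$, and converge pointwise to $Q_1$. Hence $p_N(Q_1)\ge1/2$.

Finally, let $Q_2\in\mathcal F_0$ agree with $Q_1$ on $[0,1/2]$ and vanish at $1$. Lemma 1 gives $P_{Q_2}(E_N)>0$. On $E_N$, however, $Q_2(w_j^*)\ge\delta$ for all $j>N$, which contradicts (2). ∎

If $Q$ is drawn from a prior distribution, no compactness of the class has to be assumed.

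**Theorem 3:** *Let $W$ be a compact metric space and $\mu$ a Borel probability measure on $C(W)$.*

*(a) A procedure satisfying (2) for $\mu$-almost every $Q$ exists if and only if some decoy-free Borel set has $\mu$-measure one.*

*(b) Let $\mu$ be Gaussian, with reproducing kernel Hilbert space $H$. Such a procedure exists if and only if, for every nonzero $g\in H$,*

$$(10)\qquad \mu\{Q:\ g\text{ vanishes on a neighborhood of the set of minimizers of }Q\}=0.$$

**Proof:** (a) Necessity follows from Theorem 1(a). Conversely, $\mu$ is inner regular, so a Borel set of measure one contains a σ-compact set of measure one. Theorem 1(b) applies to that set.

(b) Each $L(Q,\varepsilon)$ is a neighborhood of the set of minimizers of $Q$. By compactness, each such neighborhood contains some $L(Q,\varepsilon)$.

Suppose that (10) fails for $g$. After a change of sign, $g$ is negative somewhere. For $Q$ in the event (10) and a large integer $t$, $Q$ is a decoy for $Q+tg$. By the Cameron-Martin theorem, translation by an element of $H$ preserves the null sets of $\mu$ [17]. So a set of measure one contains, for almost every $Q$, all the functions $Q+tg$ with $t$ an integer. It therefore contains a decoy.

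Suppose that (10) holds. Let $\mathcal U$ be a countable base of $W$ that is closed under finite unions. Call $U\in\mathcal U$ *determining* if no nonzero $g\in H$ vanishes on $U$. For such a $U$, the kernel sections at a countable dense subset of $U$ span a dense subspace of $H$. Each $Q(w)$ is then an $L^2$-limit, and hence an almost sure limit, of a fixed sequence of affine functions of finitely many values $Q(u)$, $u\in U$.

Discard the exceptional null sets, for all determining $U$ and all $w$ in a countable dense subset of $W$. Two remaining functions that agree on a determining set are equal. Discard also, for each non-determining $U$, the functions whose minimizers all lie in $U$. These form a null set by (10).

Let $Q,Q'$ remain, with $Q'=Q$ on $L(Q,\varepsilon)$. Some $U\in\mathcal U$ contains all minimizers of $Q$ and lies in $L(Q,\varepsilon)$. This $U$ is determining, so $Q'=Q$. The remaining set is thus decoy-free, and (a) applies. ∎

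**THE RATE OF CONVERGENCE:** Condition (19) of [1] limits the rate at which blind trials may be abandoned. The next theorem gives exact conditions of the same form for the rate at which the trial values may approach the minimum. Here $W=[0,1]^d$, and *analytic* means real analytic on a neighborhood of $W$. The property sought is

$$(11)\qquad Q(w_j^*)-q_{\min}(Q)=O(\rho_j)\quad\text{WP1, for every }Q\in\mathcal F,$$

where the constant may depend on $Q$ and on the realization.

**Theorem 4:** *Let $\rho_j$ be nonincreasing and tend to $0$, with $\rho_j\ge j^{-a}$ for some $a<1/5$ and all large $j$.*

*(a) For the class of polynomials of total degree at most $D$, $D\ge1$, a procedure satisfying (11) exists if and only if*

$$(12)\qquad \sum_{j=1}^\infty\rho_j^{2D}=\infty.$$

*(b) For the class of analytic functions, such a procedure exists if and only if (12) holds for every $D$.*

**Proof:** *Necessity.* Let $u$ be the first coordinate of $w$, and take $Q=u$ and $Q'=u-2u^D$. By (11), the event $E=\{u_j^*=O(\rho_j)\}$ has $P_Q$-probability one. If the series (12) converges, Lemma 1 gives $P_{Q'}(E)>0$. On $E$ we have $Q'(w_j^*)\to0$, whereas $q_{\min}(Q')\le-1$. This proves necessity in both cases.

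*The procedure.* Epoch $k$ consists of the iterations $2^k\le j<2^{k+1}$. Let $h_k$ be the largest number in $\{1/2,1/4,\dots\}$ not exceeding $\rho_{2^{k+2}}$. Then $1/h_k=O(2^{ak})$. By Cauchy condensation, (12) is equivalent to

$$(13)\qquad \sum_k2^kh_k^{2D}=\infty.$$

A basepoint $x$ is kept in the lattice $G_k=W\cap h_k\mathbb Z^d$. These lattices increase with $k$. Epoch $k$ has three steps, of which the first two are performed only in certain *survey epochs*.

1°) *Survey.* The first half of the epoch is spent in a lattice cell $p+[0,h_k]^d\subseteq W$ that contains $x$. It produces a function $\hat Q_k$ on all of $W$ and a number $\eta_k$, as specified below.

2°) *Jump.* If $\hat Q_k(x)>\min_{G_k}\hat Q_k+2\eta_k$, move $x$ to a minimizer of $\hat Q_k$ on $G_k$.

3°) *Creep.* Repeat the following $k^2/h_k$ times. Take $(k,\lceil kh_k^{-4}\rceil)$-estimates at $x$ and at its neighbors $x\pm h_ke_i$ in $G_k$. Move to the neighbor with the lowest estimate if that estimate is more than $2h_k^2$ below the one at $x$.

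Unused iterations are spent at $x$. Step 3°) needs $O(k^4h_k^{-5})=O(k^42^{5ak})$ measurements, so it fits into the second half of every large epoch. The finitely many earlier epochs are spent at the origin, which is the initial basepoint.

It will be shown that there are infinitely many survey epochs, that $\eta_k\to0$ along them, and that WP1

$$(14)\qquad \|\hat Q_k-Q\|\le\eta_k\quad\text{in all but finitely many survey epochs.}$$

*The survey in case (a).* Every large epoch is a survey epoch. Fix a finite set $Z\subset[0,1]^d$ on which interpolation by polynomials of total degree at most $D$ is uniquely solvable. Let $\ell_z$ be its Lagrange polynomials. Measure $\lfloor2^{k-1}/|Z|\rfloor$ times at each point $p+h_kz$, obtaining averages $\bar y_z$, and put

$$\tilde Q_k(w)=\sum_{z\in Z}\bar y_z\,\ell_z\big((w-p)/h_k\big),\qquad I_k=2^kh_k^{2D}.$$

The coefficients of $\ell_z((w-p)/h_k)$ are $O(h_k^{-D})$. So, given the previous epochs, each coefficient of $\tilde Q_k-Q$ has mean zero and variance $O(1/I_k)$. With sums over the survey epochs, define

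$$J_k=\sum_{i\le k}I_i,\qquad \hat Q_k=J_k^{-1}\sum_{i\le k}I_i\tilde Q_i,\qquad \eta_k=J_k^{-1/3}.$$

By (13), $J_k\to\infty$. Since $\sum I_kJ_k^{-4/3}<\infty$, the martingale $\sum I_kJ_k^{-2/3}(\tilde Q_k-Q)$ converges WP1, coefficient by coefficient. Kronecker's lemma gives $\|\hat Q_k-Q\|=o(J_k^{-1/3})$ WP1, which implies (14).

*The survey in case (b).* The analytic functions are the union of the sets

$$K_n=\{f\in C^\infty(W):\ \|\partial^\alpha f\|\le n^{|\alpha|+1}|\alpha|!\ \text{ for all }\alpha\}.$$

Each $K_n$ is compact for uniform convergence of all derivatives. For every $n$ there is an integer $D_n$ with the following property.

$(15)\quad$ If $f,g\in K_n$, $0<t\le1/D_n$, and $|f-g|\le3t^{D_n}$ on a grid $p+t\{0,\dots,D_n\}^d\subset W$, then $\|f-g\|\le1/n$.

Indeed, suppose that every integer $D$ fails, with data $\phi_D=f_D-g_D$, $t_D$ and $p_D$. Along a subsequence, $p_D\to p$ and $\phi_D\to\phi$ with all derivatives, where $\phi$ is analytic and $\|\phi\|\ge1/n$. Fix $\alpha$. The forward difference quotient of order $\alpha$ of $\phi_D$ at $p_D$ is at most $3\cdot2^{|\alpha|}t_D^{D-|\alpha|}$ in modulus, which tends to $0$. It is also an average of $\partial^\alpha\phi_D$ over points within $|\alpha|t_D$ of $p_D$. Hence all derivatives of $\phi$ vanish at $p$. So $\phi=0$, a contradiction.

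Next, $\limsup_k2^kh_k^{2D}=\infty$ for every $D$, since otherwise (13) would fail for $2D$. Survey epochs $k_1<k_2<\cdots$ can therefore be chosen so that the following fits into half of epoch $k=k_n$. With $t=h_k/D_n$, measure

$$\big\lceil n^2(D_n+1)^d\,t^{-2D_n}\big\rceil$$

times at each point of the grid in (15). By Chebyshev's inequality, all the averages are within $t^{D_n}$ of $Q$, except with probability at most $\sigma^2/n^2$.

Let $\hat Q_k$ be the first member of a fixed countable dense subset of $K_n$ that is within $2t^{D_n}$ of all the averages. If there is none, let $\hat Q_k=0$. Put $\eta_k=1/n$. Since $Q\in K_n$ for large $n$, (14) follows from (15) and the Borel-Cantelli lemma.

*Convergence of the basepoint.* Write $\Delta(x)=Q(x)-q_{\min}(Q)$. For large $k$, (3) shows that each of the at most $2^k$ estimates in step 3°) errs by more than $h_k^2$ with probability at most $4^{-k}$. Thus WP1, from some epoch on, all these errors are at most $h_k^2$ and the inequality in (14) holds. Consider only those epochs.

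Every move then lowers $Q(x)$. After step 2°), whether or not a jump is made,

$$\Delta(x)\le4\eta_k+\min_{G_k}\Delta=4\eta_k+O(h_k).$$

Hence $\Delta(x)$ decreases to $0$.

*The rate.* Łojasiewicz's inequality [18] states that, if $f$ is analytic near $z$, then $|\nabla f|\ge c\,|f-f(z)|^\theta$ near $z$ for some $c>0$ and $\theta<1$. Apply it to the restriction of $Q$ to each face $F$ of $W$ of positive dimension, including $W$ itself, at the points where $\Delta=0$. By compactness there is a $\Delta_0>0$ such that

$$(16)\qquad |\nabla_FQ(x)|\ge\Delta(x)\quad\text{whenever }x\in F\text{ and }\Delta(x)\le\Delta_0.$$

Take $\Delta_0$ also smaller than the positive values of $\Delta$ at the vertices.

Let $x\in G_k$ with $0<\Delta(x)\le\Delta_0$, and apply (16) to the smallest face containing $x$. It gives a coordinate $i$ such that both $x\pm h_ke_i$ lie in $G_k$ and $|\partial_iQ(x)|\ge\Delta(x)/d$. At one of these two neighbors,

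$$\Delta\le(1-h_k/d)\Delta(x)+Bh_k^2,$$

where $B$ bounds the second derivatives of $Q$. A creeping step, whether or not it moves, ends at a point $x'$ whose value exceeds that of the best neighbor by at most $4h_k^2$. Thus

$$(17)\qquad \Delta(x')\le(1-h_k/d)\Delta(x)+(B+4)h_k^2.$$

This also holds if $\Delta(x)=0$. Iterating $k^2/h_k$ times shows that, at the end of every large epoch $k$,

$$\Delta(x)\le e^{-k^2/d}\Delta_0+d(B+4)h_k=O(h_k).$$

The bound persists during epoch $k+1$, whose trials lie within $\sqrt d\,h_k$ of the current basepoint. As $Q$ is Lipschitz and $h_k\le\rho_j$ throughout that epoch, (11) follows. ∎

**Corollary:** *There is a procedure whose trial points converge WP1 to a single global minimizer, for every analytic $Q$ on $[0,1]^d$ and all admissible noise.*

**Proof:** Use the surveys of case (b) with $\rho_j=1/\log(j+2)$, and omit step 3°). Draw a unit vector $v$ uniformly, once and for all. In step 2°), always move to a minimizer over $G_k$ of $\hat Q_k(w)+\lambda_k\langle v,w\rangle$, where $\lambda_k=(\eta_k+h_k)^{1/2}$. The proof of (14) is unchanged.

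The support function of a compact set is differentiable almost everywhere. So, for almost every $v$, the function $\langle v,\cdot\rangle$ has a unique minimizer $x^\circ$ on the set of minimizers of $Q$. Comparison with a lattice point nearest to $x^\circ$ gives, after each late jump,

$$\Delta(x)+\lambda_k\langle v,x-x^\circ\rangle\le2\eta_k+O(h_k)=O(\lambda_k^2).$$

Every accumulation point of the basepoints therefore minimizes $Q$ and satisfies $\langle v,x\rangle\le\langle v,x^\circ\rangle$. It must equal $x^\circ$. The trials lie within $\sqrt d\,h_k$ of the basepoint, so they converge to $x^\circ$ too. ∎

**Remark 2:** For polynomials of degree at most $D$, with $D\ge3$, the rate $(j\log j)^{-1/(2D)}$ is attainable in every dimension, and $(j\log^2j)^{-1/(2D)}$ is not. For analytic functions, every nonincreasing rate of the form $j^{-o(1)}$ is attainable, and no rate $j^{-b}$ with $b>0$ is.

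The last statement is not a boundary effect. Take $Q=|w-z|^2$ with $z$ interior, and $Q'=Q-CQ^D$ with $C$ large. The necessity argument applies again. So a procedure that satisfies (2) for all polynomials cannot have a power rate even on this quadratic.

**EXAMPLES:** Let $W=[0,1]^d$. A linear class of continuous functions is decoy-free if no nonzero member vanishes on an open set, since $L(Q,\varepsilon)$ has interior points. At the other extreme, suppose that a linear class contains functions $\phi_1,\phi_2$ with disjoint supports and maximum $1$. Then $-\phi_1$ is a decoy for $-\phi_1-2\phi_2$. Hence (2) cannot be achieved on the Hölder classes, on $C^\infty$, or on the continuous piecewise linear functions.

The exact degree of smoothness that is needed can now be identified. For a positive log-convex sequence $M_k$, consider the functions with $\|\partial^\alpha f\|\le n^{|\alpha|+1}M_{|\alpha|}$ for some $n$ and all $\alpha$. This linear class is σ-compact by the Arzelà-Ascoli theorem.

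In one variable, the Denjoy-Carleman theorem [19, §1.3] gives two cases. If $\sum M_{k-1}/M_k=\infty$, only the zero function vanishes with all its derivatives at a point. Otherwise the class has nonzero members supported in any given interval. Restriction to segments and tensor products carry the two cases over to the cube. By Theorem 1, *the trial values can be made to converge WP1 on this class if and only if*

$$(18)\qquad \sum_k M_{k-1}/M_k=\infty.$$

Theorem 3 separates the usual Gaussian priors on a cube. For the covariance $\exp(-|w-w'|^2)$, the space $H$ consists of analytic functions, so (10) holds. For Brownian motion, and for the Matérn covariances, $H$ contains every smooth function supported in an interior ball. The paths are not constant, so with positive probability their minimizers avoid one fixed closed ball. Thus (10) fails, and no procedure satisfies (2) for almost every path.

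If $W$ is finite, $L(Q,\varepsilon)$ is the set of best actions for small $\varepsilon$. Then (7) says that the expected total loss is finite. For a σ-compact set of mean vectors, this is achievable for every $Q$ exactly when there is no decoy. This gives the exact condition for the bounded-loss problem of [10,11] on such sets.

**CONCLUSION:** Under Gaussian noise and for σ-compact classes, the bad excursions noted in [1] can be made to stop exactly when the class has no decoy. Multimodality by itself does not force them. Every analytic function on a cube can be minimized globally by a search whose trial points converge, and the price is a rate slower than every power.

The procedures establish what is possible and are not meant to be efficient, since they rely on extrapolation from small regions and on the correctness of the class. Two questions remain open. One is a criterion for classes that are not σ-compact, where Theorem 2 shows that a further obstruction appears. The other concerns rates faster than those covered by Theorem 4, which leaves the threshold undetermined for polynomials of degree at most two.
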